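\documentclass[manuscript,screen,nonacm]{acmart}
\setcopyright{none}
\usepackage{mathtools}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\URCM}{\mathrm{URCM}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title[The Collusion Ratio of Rotated Median]{The Collusion Ratio of Uniformly Rotated Coordinate-wise Median in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniformly rotated coordinate-wise median places a facility at the median of the reports along each axis of a random orthonormal frame. No single agent can gain by lying, but a group can. We ask by how much. The collusion ratio is the worst-case factor by which at most $k$ agents in $\R^d$ can all reduce their expected distances through a joint misreport. For fixed axes it is exactly $\sqrt{\min\{d,k\}}$. For uniformly random axes we prove that it is
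$\sqrt{d(1-k^{-2/(d-1)})}+o(1)$ as $\min\{d,k\}\to\infty$, which is asymptotic to $\sqrt{2\ln k}$ when $\ln k=o(d)$. For odd populations of at least $2k-1$ agents, this value is optimal, up to the $o(1)$ term, among lotteries over anonymous, translation-equivariant, strategyproof rules that respect majorities. For odd populations, also drawing the rank from the middle $\varepsilon$ fraction gives ratio $O(\sqrt{\log(1/\varepsilon)})$ for every coalition size and dimension. When agents evaluate lotteries by root-mean-square distance, we obtain exact values for the rotated median. Its ratio is $\sqrt{d+1}$ for coalitions of unrestricted size. In the plane it is at most $\sqrt{2+(k/\pi)\sin(\pi/k)}$ for $k\ge2$, with equality precisely when $k$ is not a power of two.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a planner asks people where a shared facility should go, and that each person wants it close to a privately known point. A strategyproof rule removes the temptation to lie alone. It says nothing about people who coordinate their answers. On a line, the median resists such groups as well. In higher dimensions, agents can trade: one gives up a little in the first coordinate, another gives up a little in the second, and both end up closer to the facility.

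This paper measures such trades for uniformly rotated coordinate-wise median (URCM), which takes scalar medians along uniformly random orthogonal axes. The rotation was introduced to improve welfare. We show that it also protects against collusion. In high dimension, it reduces the worst-case gain of $k$ coordinating agents from a factor $\sqrt k$ to about $\sqrt{2\ln k}$.

\subsection{The question}

The welfare of URCM in the plane is well understood. Barak~\cite{barak} proves that its approximation ratio for total distance is $4/\pi$. Chan, Lin, and Wang~\cite{chan} bound its ratio for $L_p$ social costs, and Song~\cite{song} determines that ratio for $1<p<2$. Song also notes that his analysis concerns true profiles and gives no guarantee against groups.

The extremal geometry in these analyses is itself an opportunity for collusion. Put agents at $(-1,0)$, $(1,0)$, and $(0,R)$. As $R\to\infty$, the output becomes uniform on the upper unit semicircle~\cite{song}, so each of the first two agents has expected distance $4/\pi$. If both report the origin, the facility moves there and each has distance $1$. The pair recovers the entire approximation factor.

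Is this the most that a coalition can gain? More generally, how does the gain depend on the size $k$ of the coalition and the dimension $d$, and does rotating the axes help? We call the worst-case factor by which \emph{every} member can improve the \emph{collusion ratio}. We are not aware of an earlier study of this quantity for URCM. A welfare guarantee does not bound it, since the members may account for a negligible share of social cost.

\subsection{Results and proof idea}

Let $\theta$ be uniform on the unit sphere of $\R^d$, and define $B$ by $\Pr(d\theta_1^2>B)=1/k$. Our main result is that, for all $d,k\ge2$, the collusion ratio of URCM lies between
\begin{equation}\label{eq:intro}
 \sqrt B-\frac7{\sqrt B}\qquad\text{and}\qquad\sqrt{B+4}.
\end{equation}
Both expressions equal $\sqrt{d(1-k^{-2/(d-1)})}+o(1)$ as $\min\{d,k\}\to\infty$. For every odd population $n\ge2k-1$, the lower bound holds for every distribution of the axes. By a theorem of Jia~\cite{jia}, it therefore holds for every lottery over anonymous, translation-equivariant, strategyproof rules that respect majorities.

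The growth in $k$ is the price of obeying a majority that wins by one vote. If only majorities with margin $w$ must be obeyed, the same bounds hold with $k/w$ in place of $k$, under the parity and size conditions of Theorem~\ref{thm:margin}. The matching mechanism draws its rank from the $w$ middle ranks. For odd populations, this gives a universally strategyproof mechanism with total-distance ratio $1.547+O(\varepsilon)$ and collusion ratio $O(\sqrt{\log(1/\varepsilon)})$, for all coalitions in all dimensions.

Fixed axes have collusion ratio exactly $\sqrt{\min\{d,k\}}$, and the best lottery over $N$ frames has ratio of order $\sqrt{\min\{d,k/N+\ln k\}}$. Rotation is not always better, however. Against coalitions of unrestricted size, the ratio of URCM strictly exceeds $\sqrt d$. It is exactly $\sqrt{d+1}$ when agents use root-mean-square distance. For that criterion we also find the exact planar ratio for every $k$ that is not a power of two.

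The upper bound has two steps. First, a coalition can pull an order statistic inward across a threshold only by using a member whose true location is beyond that threshold. This limits how far the facility can move toward any reference point. Second, we take that point to be the center of the smallest ball containing the members. A weighted average over members on the boundary of this ball identifies someone who gains little. The resulting estimate depends only on projections of $k$ fixed vectors, so it can be averaged over rotations directly.

\subsection{Related work and scope}

\paragraph{Coalitions in spatial location.}
Medians on a line are group strategyproof~\cite{moulin}. In higher dimensions, exact group strategyproofness is very restrictive; see Bordes, Laffond, and Le Breton~\cite{bordes} and Tang, Yu, and Zhao~\cite{tang}. Sui~\cite{sui} shows that the absolute gain from group manipulation of generalized medians is unbounded. We use a scale-free measure, as in the $\lambda$-group strategyproofness studied for obnoxious facilities by Oomine, Shurbevski, and Nagamochi~\cite{oomine}. Our elementary bound for fixed axes is close to the observation of Aronov et al.~\cite{aronov} that a coordinate-wise median is a $(1/\sqrt d)$-plurality point.

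\paragraph{Random axes.}
Using distant agents to select an endpoint in each coordinate comes from the welfare lower bounds~\cite{barak,chan,song}. We also follow Song's plan of proving a deterministic inequality at an arbitrary reference point and then averaging it, although the inequality is different. Barak and Talgam-Cohen~\cite{bt} center a profile at its smallest enclosing ball and average over axes to show that URCM has maximum-cost ratio $2$. They also study a mechanism that returns a random corner of a rotated bounding box. Such corners appear below as outcomes that outsiders force on a coalition. The constant $\sqrt{d+1}$ occurs as a welfare bound in the output-augmented model of Gomes et al.~\cite{gomes}.

\paragraph{Tools and limits.}
The spherical-cap estimates are of the classical kind used by Shannon~\cite{shannon}, and we prove the versions that we need. The exceptional role of powers of two comes from the root-of-unity condition in Reinhardt's polygon problem~\cite{reinhardt}. Three external results are used: Jia's rigidity theorem, the welfare bound of Gravin and Jia~\cite{gravin}, and concentration on rotation groups. None is needed for~\eqref{eq:intro} or for the exact ratios. Our optimality statement does not cover mechanisms that are strategyproof only in expectation.

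\subsection{A route through the argument}

Section~\ref{sec:model} gives the definitions and main statements. Section~\ref{sec:reference} proves the inequality for a fixed frame, and Section~\ref{sec:average} averages it. Section~\ref{sec:lower} constructs the matching profiles. Sections~\ref{sec:exact} and~\ref{sec:frames} reuse these tools to obtain exact values and to measure how much randomness is needed. On a first reading, one may set $w=1$ throughout.

\section{Model and Main Theorem}\label{sec:model}

\subsection{Frames, ranks, and mechanisms}

Throughout, $d\ge2$ and $\norm\cdot$ is the Euclidean norm. A profile is a list $X=(x_1,\ldots,x_n)\in(\R^d)^n$. A \emph{frame} is an orthonormal basis $U=(u_1,\ldots,u_d)$. An \emph{order-statistic rule} is specified by a frame and ranks $r_1,\ldots,r_d$. It returns the point whose $j$th coordinate is the $r_j$th smallest of the numbers $\ip{x_i}{u_j}$. These rules are strategyproof, and they commute with translations and positive scalings. A \emph{lottery} draws a rule from a Borel distribution that does not depend on the reports. Lotteries over order-statistic rules are therefore universally strategyproof.

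The coordinate-wise median uses rank $\lceil n/2\rceil$ in every coordinate. URCM applies it in a frame drawn from Haar measure on $SO(d)$, so each axis is uniform on the unit sphere. For odd integers $w\le n$, let
\[
 I_w=\Bigl\{\frac{n-w}2+1,\ldots,\frac{n+w}2\Bigr\}
\]
be the $w$ middle ranks. The mechanism $\URCM_w$ draws a Haar frame and an independent uniform rank in $I_w$, which it uses in every coordinate. Thus $\URCM_1=\URCM$.

\subsection{What a coalition gains}

Fix $1\le q\le2$. An agent at $x$ evaluates a random location $m$ by
\[
 D_q(x;m)=\bigl(\E\norm{x-m}^q\bigr)^{1/q}.
\]
The case $q=1$ is expected distance, and $q=2$ represents quadratic loss. This exponent describes one agent's attitude to risk. It does not aggregate costs across agents.

A \emph{deviation} consists of a true profile $X$, a nonempty set $S$ of \emph{members}, and a profile $X'$ that agrees with $X$ outside $S$. We write $m$ and $m'$ for the outputs on $X$ and $X'$, using the same random rule for both. For a mechanism $M$ on $n$ agents, the \emph{collusion ratio} $\gamma_q(M;k)$ is the least $\gamma\ge1$ such that every deviation with $|S|\le k$ has a member $i$ satisfying
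\[
 D_q(x_i;m)\le\gamma\,D_q(x_i;m').
\]
Ratio one is group strategyproofness in its weak form: no coalition of that size makes all its members strictly better off. For URCM, put
\[
 \beta_q(d,k)=\sup_{n\ge1}\gamma_q(\URCM;k),\qquad
 \beta_q(d,\infty)=\sup_k\beta_q(d,k).
\]

\subsection{The cap threshold and the main statements}

Let $G(t)=\Pr(d\theta_1^2>t)$ for a uniform unit vector $\theta\in\R^d$. For real $\kappa\ge1$, define $B(d,\kappa)\in[0,d)$ by
\[
 G\bigl(B(d,\kappa)\bigr)=1/\kappa.
\]

\begin{theorem}[Collusion ratio of URCM]\label{thm:main}
Let $d,k\ge2$, $1\le q\le2$, and $B=B(d,k)$. Then
\[
 \sqrt B-\frac7{\sqrt B}\le\beta_q(d,k)\le\sqrt{B+4}.
\]
In particular, $\beta_q(d,k)=\sqrt{d(1-k^{-2/(d-1)})}+o(1)$ as $\min\{d,k\}\to\infty$, uniformly in $q$.
\end{theorem}

Call a deterministic rule \emph{$w$-admissible} if it is strategyproof, anonymous, and translation-equivariant, and returns $y$ whenever at least $(n+w)/2$ agents report $y$. For $w=1$, the last condition says that the rule respects majorities.

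\begin{theorem}[Optimality for each majority margin]\label{thm:margin}
Let $w\le n$ be odd, let $k\ge w$ and $1\le q\le2$, and put $B=B(d,k/w)$. Then $\URCM_w$ is a lottery over $w$-admissible rules, and
\[
 \gamma_q(\URCM_w;k)\le\sqrt{B+4}.
\]
If also $k\ge2w$ and $n\ge2k-w$, every lottery $M$ over $w$-admissible rules satisfies
\[
 \gamma_q(M;k)\ge\sqrt B-\frac7{\sqrt B}.
\]
\end{theorem}

\section{A Reference-point Inequality for Coalitions}\label{sec:reference}

\subsection{How far the facility can be pulled inward}

Both the false reports and the outsiders' locations are arbitrary. We therefore need an estimate whose right-hand side involves neither. Write $z_+=\max\{z,0\}$.

\begin{theorem}[Reference-point inequality]\label{thm:reference}
Fix a frame $U$, a deviation, and a point $o\in\R^d$. Let the same rank $r$, drawn uniformly from a set of $w$ ranks, be used in every coordinate. Then
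\begin{equation}\label{eq:reference}
 \E_r\bigl(\norm{m-o}^2-\norm{m'-o}^2\bigr)_+
 \le\sum_{j=1}^d\int_0^\infty
 \min\Bigl\{1,\frac{\#\{i\in S:\ip{x_i-o}{u_j}^2>t\}}w\Bigr\}\dd t.
\end{equation}
\end{theorem}

For $w=1$ and $o=0$, this reads
\begin{equation}\label{eq:H}
 \norm m^2\le\norm{m'}^2+H_U^2,\qquad
 H_U^2:=\sum_{j=1}^d\max_{i\in S}\ip{x_i}{u_j}^2.
\end{equation}
The proof rests on a count in one coordinate. We write $\xi_{(r)}$ for the $r$th smallest entry of $\xi$.

\begin{lemma}[Threshold crossings]\label{lem:scalar}
Let $\xi,\xi'\in\R^n$ agree outside $S$. For every real $t$,
\[
 \#\{r:\xi_{(r)}>t\ge\xi'_{(r)}\}\le\#\{i\in S:\xi_i>t\}.
\]
In particular, $\xi'_{(r)}<\xi_{(r)}$ implies $\xi_{(r)}\le\max_{i\in S}\xi_i$. The mirror-image statements also hold, and consequently
\begin{equation}\label{eq:scalar}
 \xi_{(r)}^2\le\max\Bigl\{(\xi'_{(r)})^2,\ \max_{i\in S}\xi_i^2\Bigr\}.
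\end{equation}
\end{lemma}
\begin{proof}
Suppose that $A$ entries of $\xi$ and $A'$ entries of $\xi'$ exceed $t$. They occupy the top $A$ and top $A'$ ranks, so the count on the left is $(A-A')_+$. Only members with $\xi_i>t$ can reduce the number of entries above $t$. This proves the first claim. Letting $t\uparrow\xi_{(r)}$ proves the second, and negating all entries gives the mirror images. Finally, if $\xi_{(r)}>\max_{i\in S}|\xi_i|$, the second claim gives $\xi'_{(r)}\ge\xi_{(r)}$. The negative case is symmetric, which proves~\eqref{eq:scalar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reference}]
Translate $o$ to the origin, and put $a_j=\ip m{u_j}$ and $b_j=\ip{m'}{u_j}$. Then
\[
 \bigl(\norm m^2-\norm{m'}^2\bigr)_+
 \le\sum_j(a_j^2-b_j^2)_+
 =\sum_j\int_0^\infty\mathbf 1_{\{a_j^2>t\ge b_j^2\}}\dd t.
\]
The event in the integral implies $a_j>\sqrt t\ge b_j$ or $a_j<-\sqrt t\le b_j$. By Lemma~\ref{lem:scalar}, it occurs for at most $\#\{i\in S:\ip{x_i}{u_j}^2>t\}$ ranks. Averaging over the $w$ ranks gives~\eqref{eq:reference}.
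\end{proof}

\subsection{From the reference point to a member}

Theorem~\ref{thm:reference} concerns a point at which there may be no agent. Moreover, different members may lose under different frames. The next lemma handles both issues with one set of weights, chosen independently of the frame.

\begin{lemma}[Enclosing-ball estimate]\label{lem:ball}
Let $o$ and $\rho$ be the center and radius of the smallest ball containing the members' true locations. Suppose that
\[
 \E\bigl(\norm{m-o}^2-\norm{m'-o}^2\bigr)_+\le W\rho^2
\]
for some $W\ge0$. Then some member satisfies $D_q(x_i;m)\le\sqrt{W+2}\,D_q(x_i;m')$. For $q=2$, the factor can be replaced by $\sqrt{W+1}$.
\end{lemma}
\begin{proof}
If $\rho=0$, every member is at $o$ and $\norm{m-o}\le\norm{m'-o}$ almost surely. Otherwise, normalize $o=0$ and $\rho=1$. The center of a smallest enclosing ball lies in the convex hull of the enclosed points on its boundary. Hence there are probability weights $\lambda_i$, supported on members with $\norm{x_i}=1$, such that $\sum_i\lambda_ix_i=0$. Define
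\[
 F(y)=\Bigl(\sum_i\lambda_i\norm{x_i-y}^q\Bigr)^{1/q}.
\]
We have
\begin{equation}\label{eq:F}
 \max\{1,\norm y\}\le F(y)\le\sqrt{1+\norm y^2},
\end{equation}
with equality on the right when $q=2$. Indeed, $\sum_i\lambda_i\norm{x_i-y}^2=1+\norm y^2$. Also, $\sum_i\lambda_i\norm{x_i-y}$ is at least $\norm y$ by convexity, and at least $\sum_i\lambda_i\ip{x_i}{x_i-y}=1$. Monotonicity of power means gives~\eqref{eq:F}.

Put $\Delta=(\norm m^2-\norm{m'}^2)_+$ and $f=F(m')\ge1$. By~\eqref{eq:F}, $F(m)^2\le f^2+1+\Delta$. The increment of the concave function $t\mapsto t^{q/2}$ over an interval of length $1+\Delta$ is nonincreasing in the left endpoint. Therefore
\[
 F(m)^q-f^q\le(2+\Delta)^{q/2}-1.
\]
Jensen's inequality and $\E f^q\ge1$ now give
\[
 \E F(m)^q\le\E f^q+(2+W)^{q/2}-1\le(2+W)^{q/2}\,\E f^q.
\]
Since $\E F(m)^q=\sum_i\lambda_iD_q(x_i;m)^q$, and likewise for $m'$, some member satisfies the asserted inequality. For $q=2$, equality in~\eqref{eq:F} gives the stronger estimate $\E F(m)^2\le\E f^2+W\le(1+W)\E f^2$.
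\end{proof}

The same weights give a bound that does not depend on the coalition size.

\begin{lemma}\label{lem:dimension}
Every lottery $M$ over order-statistic rules satisfies $\gamma_q(M;k)\le\sqrt{d+1}$ for all $k$.
\end{lemma}
\begin{proof}
If the members coincide, take their location as the origin. Then~\eqref{eq:scalar} shows that they cannot gain. Otherwise, use the normalization and notation of the preceding proof. If every coordinate of $m$ in the drawn frame has absolute value at most one, then $F(m)^2\le1+d\le(d+1)f^2$. If not, \eqref{eq:scalar} bounds each larger coordinate by the corresponding coordinate of $m'$ in absolute value. Thus $\norm m^2\le d-1+\norm{m'}^2$, and $F(m)^2\le d+f^2\le(d+1)f^2$. Raise to the power $q/2$, take expectations, and select a member as before.
\end{proof}

\section{Averaging over Rotations}\label{sec:average}

After averaging, the counts in~\eqref{eq:reference} become probabilities of spherical caps. The first estimate below gives the upper bound, the second gives the lower bound, and the third evaluates their common leading term.

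\begin{lemma}[Cap estimates]\label{lem:cap}
Let $\kappa\ge1$, $B=B(d,\kappa)$, and $B_0=d(1-\kappa^{-2/(d-1)})$.
\begin{enumerate}
\item[(a)] $\int_0^\infty\min\{1,\kappa G(t)\}\dd t\le B+2$.
\item[(b)] If $\kappa>1$ and $Y$ is the maximum of $\ell\ge\kappa/4$ independent copies of $d\theta_1^2$, then $\E\sqrt Y\ge(B-6)/\sqrt B$.
\item[(c)] $B_0-2\ln(2B_0+4)\le B\le B_0$, and
$(1-e^{-1})\min\{d,2\ln\kappa\}\le B_0\le\min\{d,4\ln\kappa\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=(d-1)/2$, so that $d/a\le4$ and $d/(a+1)<2$. The density of $d\theta_1^2$ on $(0,d)$ is
\[
 g(t)=Ct^{-1/2}(1-t/d)^{a-1},\qquad
 C=\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma(a)}.
\]
Bounding $s^{-1/2}$ by $t^{-1/2}$ in $G(t)=\int_t^dg(s)\dd s$ gives
\begin{equation}\label{eq:hazard}
 \frac{g(t)}{G(t)}\ge\frac a{d-t}\ge\frac14.
\end{equation}
Integration yields
\begin{equation}\label{eq:tail}
 G(t)\le G(s)\Bigl(\frac{d-t}{d-s}\Bigr)^a\qquad(0\le s\le t<d).
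\end{equation}
The integral in (a) equals $B+\kappa\int_B^dG(t)\dd t$. By~\eqref{eq:tail} with $s=B$, it is at most $B+(d-B)/(a+1)\le B+2$.

For (b), use~\eqref{eq:hazard} and substitute $y=\ell G(t)$:
\[
 \E(B-Y)_+=\int_0^B(1-G(t))^\ell\dd t
 \le4\int_0^Be^{-\ell G(t)}\frac{g(t)}{G(t)}\dd t
 \le4\int_{1/4}^\infty\frac{e^{-y}}y\dd y.
\]
Splitting at $y=1$ bounds the last expression by $4(e^{-1/4}\ln4+e^{-1})<6$. Now apply $\sqrt Y\ge\min\{Y,B\}/\sqrt B$.

For (c), consider the probability density on $[t,d]$ proportional to $(1-s/d)^{a-1}$. Its mean is $t+(d-t)/(a+1)\le t+2$. Jensen's inequality for $s^{-1/2}$ therefore gives $G(t)\ge(Cd/a)(1-t/d)^a(t+2)^{-1/2}$. Log-convexity implies $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, so $Cd/a\ge\sqrt{2/\pi}\ge2^{-1/2}$. Together with~\eqref{eq:tail} at $s=0$, this shows that
\[
 \frac{(1-B/d)^a}{\sqrt{2B+4}}\le\frac1\kappa\le(1-B/d)^a.
\]
Thus $y=-a\ln(1-B/d)\ge0$ lies between $\ln\kappa-\frac12\ln(2B+4)$ and $\ln\kappa$. The function $s\mapsto d(1-e^{-s/a})$ is increasing and $4$-Lipschitz on $[0,\infty)$. It sends $y$ to $B$ and $\ln\kappa$ to $B_0$, which proves the first pair of inequalities. The second pair follows from $(1-e^{-1})\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}$ for $x\ge0$.
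\end{proof}

\begin{proof}[Upper bounds in Theorems~\ref{thm:main} and~\ref{thm:margin}]
A value repeated $(n+w)/2$ times occupies every rank in $I_w$. Hence each realization of $\URCM_w$ is $w$-admissible.

Fix a deviation with at most $k$ members, and put $\kappa=k/w$. Take the center of the members' smallest enclosing ball as the origin, and scale its radius to one unless it is zero. In the latter case the right-hand side of~\eqref{eq:reference} vanishes. In the former, every member satisfies $\Pr(\ip{x_i}{u_j}^2>t)\le G(d\cdot t)$. Theorem~\ref{thm:reference}, concavity of $\min\{1,\cdot\}$, and Lemma~\ref{lem:cap}(a) give
\[
 \E\bigl(\norm m^2-\norm{m'}^2\bigr)_+
 \le d\int_0^\infty\min\{1,\kappa G(d\cdot t)\}\dd t\le B+2.
\]
Lemma~\ref{lem:ball} gives the factor $\sqrt{B+4}$. For $w=1$, the argument works with any fixed rank, so it covers URCM for even $n$ as well.
\end{proof}

Only the quotient $k/w$ enters this bound. A window containing a fixed fraction of the ranks therefore protects against all coalitions at once, at a small cost in the welfare guarantee.

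\begin{corollary}\label{cor:window}
Let $n$ be odd, $0<\varepsilon\le1/2$, and $w=2\lfloor\varepsilon n/2\rfloor+1$. For all $d\ge2$ and $1\le q\le2$,
\[
 \gamma_q(\URCM_w;n)\le2\sqrt{1+\ln(2/\varepsilon)}.
\]
Every realization of $\URCM_w$ has approximation ratio at most $\alpha(1+\varepsilon)/(1-\alpha\varepsilon)$ for total distance, where $\alpha=\sqrt{6\sqrt3-8}<1.547$.
\end{corollary}
\begin{proof}
Since $n/w\le2/\varepsilon$, the first claim follows from the upper bound just proved and Lemma~\ref{lem:cap}(c).

Gravin and Jia~\cite[Theorem~1]{gravin} prove that the coordinate-wise median has total Euclidean distance at most $\alpha$ times the optimum, in every dimension. Write $T(y)=\sum_i\norm{x_i-y}$, let $o$ minimize $T$, and let $m$ be a realized output. Append $w-1$ copies of $m$ to the profile. In each coordinate, at least $(n+w)/2$ of the $n+w-1$ values are now weakly on each side of $m$. So $m$ is the coordinate-wise median of the enlarged profile, and
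\[
 T(m)\le\alpha\bigl(T(o)+(w-1)\norm{m-o}\bigr)
 \le\alpha\bigl(T(o)+\varepsilon(T(m)+T(o))\bigr).
\]
Rearranging proves the second claim.
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

The lower bound has three parts. We first reduce admissible rules to order statistics. We then use distant outsiders to push the facility to a corner of the coalition's bounding box. Finally, we choose the coalition so that this corner is far from every member on average.

For the first part we use Jia's rigidity theorem~\cite[Theorem~7.3]{jia}. It states that a deterministic, anonymous, unanimous, translation-equivariant, strategyproof rule on $\R^d$ is an order-statistic rule, provided that it has \emph{bounded individual influence}. This means that, whenever all reports but one are fixed, the set of attainable outcomes is bounded.

\begin{lemma}\label{lem:admissible}
If $n,w$ are odd and $n\ge w+2$, every $w$-admissible rule is an order-statistic rule with all ranks in $I_w$.
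\end{lemma}
\begin{proof}
Suppose that an agent changes its report from $x$ to $y$ and the output changes from $m$ to $m'$. Strategyproofness gives $\norm{m-x}\le\norm{m'-x}$, so $\norm{m-y}\le\norm{m'-y}+2\norm{x-y}$. Move agents $3,\ldots,n$ to $x_2$ one at a time. The final output is $x_2$, because $n-1\ge(n+w)/2$. The original output is therefore within $2\sum_{i\ge3}\norm{x_i-x_2}$ of $x_2$, regardless of $x_1$. By anonymity, the rule has bounded individual influence. It is also unanimous, so Jia's theorem applies. To locate $r_j$, place $(n+w)/2$ agents at the origin and all others at $u_j$, or all others at $-u_j$. Both profiles must give the origin, which forces $r_j\in I_w$.
\end{proof}

\begin{lemma}[Limiting corner]\label{lem:corner}
Let $x_1,\ldots,x_t$ lie in the unit ball, and write $h(u)=\max_i\ip{x_i}u$. Let $M$ be a lottery over order-statistic rules on $n=wt+L$ agents with all ranks in $I_w$. Suppose that $z_1,\ldots,z_L$ are almost surely orthogonal to no axis, and that almost surely
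\begin{equation}\label{eq:signs}
 \sum_{l=1}^L\sgn\ip{z_l}{u_j}=w(t-1)s_j,\qquad s_j=s_j(U)\in\{-1,1\},
\end{equation}
for each $j$. Put $c_U=\sum_jh(s_ju_j)\,s_ju_j$. Then
\[
 \gamma_q(M;wt)\ge\min_iD_q(x_i;c_U).
\]
\end{lemma}
\begin{proof}
Place $w$ members at each $x_i$ and one outsider at each $Rz_l$, where $R>0$. Consider an axis with $s_j=1$, and let $A$ outsiders have negative projections on it. By~\eqref{eq:signs}, $n=2A+2wt-w$. Hence
\[
 I_w=\{A+wt-w+1,\ldots,A+wt\}.
\]
At most $A$ projections are below $-1$, and at least $A+wt$ are at most $1$. The selected order statistic thus lies in $[-1,1]$ for every $R$. For large $R$, the members occupy ranks $A+1,\ldots,A+wt$, so it equals $h(u_j)$. If all members report the origin, it equals zero for every $R$. The case $s_j=-1$ is symmetric.

It follows that $m'=0$ almost surely, while $m\to c_U$ boundedly as $R\to\infty$. Each member has cost at most one after deviating, so $\gamma_q(M;wt)\ge\min_iD_q(x_i;m)$ for every $R$. Bounded convergence completes the proof.
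\end{proof}

There is a \emph{standard choice} of outsiders for any lottery and any odd $n\ge2wt-w$. By Fubini's theorem, some vector $z$ is almost surely orthogonal to no axis. Take $w(t-1)$ copies of $z$, and fill the remaining places with pairs $z,-z$. Then~\eqref{eq:signs} holds with $s_j=\sgn\ip z{u_j}$. These signs do not depend on the members' locations.

\begin{proof}[Lower bounds in Theorems~\ref{thm:main} and~\ref{thm:margin}]
Under the hypotheses of Theorem~\ref{thm:margin}, $n\ge3w\ge w+2$. By Lemma~\ref{lem:admissible}, $M$ is a lottery over order-statistic rules with ranks in $I_w$; for URCM this holds by definition. Put $\kappa=k/w\ge2$, $\ell=\lfloor\kappa/2\rfloor\ge\kappa/4$, and $t=2\ell$, so that $wt\le k$. Use the standard outsiders and define the unit vector
\begin{equation}\label{eq:v}
 v_U=d^{-1/2}\sum_js_ju_j.
\end{equation}
Let $V$ be a linear hyperplane orthogonal to $\E v_U$, and let $\Pi$ be the orthogonal projection onto $V$. Place the members at $\pm y_1,\ldots,\pm y_\ell$, where the $y_i$ are unit vectors in $V$. Every member location $x$ satisfies $\E\ip x{v_U}=0$, and hence
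\begin{equation}\label{eq:test}
 D_q(x;c_U)\ge\E\ip{c_U-x}{v_U}
 =d^{-1/2}\,\E\sum_j\max_{i\le\ell}|\ip{y_i}{u_j}|.
\end{equation}
By Lemma~\ref{lem:corner}, the right-hand side is a lower bound on $\gamma_q(M;k)$ for every choice of the $y_i$. We may therefore average over that choice.

Take $y_i=\Pi\theta^{(i)}/\norm{\Pi\theta^{(i)}}$ for independent uniform unit vectors $\theta^{(i)}\in\R^d$. For a fixed $u$, write $\Pi u=\norm{\Pi u}e$ with a unit vector $e\in V$. Then $|\ip{y_i}u|\ge\norm{\Pi u}\,|\ip{\theta^{(i)}}e|$, so
\[
 \E_y\max_{i\le\ell}|\ip{y_i}u|\ge\norm{\Pi u}\,d^{-1/2}\,\E\sqrt Y,
\]
with $Y$ as in Lemma~\ref{lem:cap}(b). Every frame satisfies $\sum_j\norm{\Pi u_j}\ge\sum_j\norm{\Pi u_j}^2=d-1$. Averaging~\eqref{eq:test} and using $B<d$, we obtain
\[
 \gamma_q(M;k)\ge\frac{d-1}d\,\E\sqrt Y
 \ge\frac{d-1}d\cdot\frac{B-6}{\sqrt B}\ge\frac{B-7}{\sqrt B}.
\]
This completes Theorem~\ref{thm:margin}. Taking $w=1$ and $n=2k-1$ gives the lower bound in Theorem~\ref{thm:main}. Finally, Lemma~\ref{lem:cap}(c) shows that $B_0\to\infty$ and $0\le\sqrt{B_0}-\sqrt B\le2\ln(2B_0+4)/\sqrt{B_0}\to0$ as $\min\{d,k\}\to\infty$. The asymptotic formula follows.
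\end{proof}

The outsiders in this construction are truthful. They hold the facility at a corner of the bounding box, and that corner is typically far outside the ball containing the members. The coalition gains simply by agreeing on one point.

\section{Exact Ratios}\label{sec:exact}

For quadratic loss, Lemma~\ref{lem:ball} can be attained in the limit. This requires a corner whose mean is the center of the enclosing ball, so we now use outsiders in several directions.

\subsection{Coalitions of unrestricted size}

\begin{theorem}\label{thm:unrestricted}
For $d\ge2$ and $1\le q\le2$, we have $\sqrt d<\beta_q(d,\infty)\le\sqrt{d+1}$. Moreover, $\beta_2(d,\infty)=\sqrt{d+1}$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:dimension}. Choose unit vectors $z_1,z_2,z_3$ with sum zero. Their projections cannot all have the same strict sign, so $s(u)=\sum_l\sgn\ip{z_l}u$ is $\pm1$ for almost every unit vector $u$. For uniform $u$, rotational symmetry shows that $\E[s(u)u]$ is a multiple of $z_1+z_2+z_3$. Thus the vector $v_U$ in~\eqref{eq:v}, with $s_j=s(u_j)$, has mean zero.

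Let $x_1,\ldots,x_t$ be a $\delta$-net of the unit sphere. Apply Lemma~\ref{lem:corner} with $w=1$ and $t-1$ copies of each $z_l$. Since $1-\delta\le h\le1$ on the sphere, $\lVert c_U-\sqrt d\,v_U\rVert\le\delta\sqrt d$. Letting $\delta\to0$ gives
\[
 \beta_q(d,\infty)\ge\min_{\norm x=1}D_q(x;\sqrt d\,v_U).
\]
For $q=2$, the right-hand side equals $\sqrt{d+1}$. In general, $\lVert\sqrt d\,v_U-x\rVert\ge\sqrt d-\ip x{v_U}$, with equality only if $v_U=\pm x$. That event has probability zero, because it requires $|\ip x{u_1}|=d^{-1/2}$. Hence $D_q(x;\sqrt d\,v_U)>\sqrt d$ for every unit vector $x$, and compactness preserves strictness at the minimum.
\end{proof}

\subsection{Quadratic loss in the plane}

\begin{theorem}\label{thm:plane}
For every $k\ge2$,
\[
 \beta_2(2,k)\le\sqrt{2+\frac k\pi\sin\frac\pi k},
\]
with equality if and only if $k$ is not a power of two.
\end{theorem}

Thus three agents can approach a factor $\sqrt{2+3\sqrt3/(2\pi)}\approx1.681$. The construction uses the fact that planar outsiders can prescribe any finite pattern of signs.

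\begin{lemma}[Sign patterns]\label{lem:pattern}
Let $s$ be a $\{-1,1\}$-valued step function on the unit circle with $s(-u)=-s(u)$ away from its jumps. There are finitely many unit vectors $z_l$ such that $s(u)=\sum_l\sgn\ip{z_l}u$ for almost every $u$.
\end{lemma}
\begin{proof}
Write $u=(\cos\phi,\sin\phi)$, and let $\phi_l$ be the angles at which $s$ jumps upward. By oddness, its downward jumps are at the angles $\phi_l+\pi$. The function $\sum_l\sgn\sin(\phi-\phi_l)$ has exactly the same jumps. Their difference is almost everywhere constant and odd, hence zero. Take $z_l=(-\sin\phi_l,\cos\phi_l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Put $W=1+(k/\pi)\sin(\pi/k)$ and $\tau=\cos^2(\pi/(2k))$.

\emph{Upper bound.} Let $x_1,\ldots,x_k$ lie in the unit disk, with repetitions if the coalition is smaller. For a uniform direction $u$,
\begin{equation}\label{eq:planar}
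 \E H_U^2=2\,\E\max_i\ip{x_i}u^2
 \le2\tau+2\sum_i\E\bigl(\ip{x_i}u^2-\tau\bigr)_+
 \le\frac{4k}\pi\int_0^{\pi/(2k)}\cos^2\phi\dd\phi=W.
\end{equation}
Inequality~\eqref{eq:H} and Lemma~\ref{lem:ball} give $\beta_2(2,k)^2\le1+W$.

Equality in the second inequality of~\eqref{eq:planar} means that every $x_i$ is a unit vector. Each set $\{u:\ip{x_i}u^2>\tau\}$ is then a pair of opposite arcs of total measure $1/k$. Equality in the first inequality means that these sets partition the circle up to a null set. Thus equality holds exactly when, after rotating and relabeling,
\[
 x_i=\epsilon_i\zeta^{i-1},\qquad
 \zeta=e^{\pi\mathrm i/k},\quad\epsilon_i\in\{-1,1\},
\]
where we identify $\R^2$ with $\mathbb C$. Call such a configuration \emph{regular}.

For a regular configuration, let $\chi(u)$ be the projection $\ip{x_i}u$ of largest absolute value, which is almost surely unique. Put $c_U=\chi(u_1)u_1+\chi(u_2)u_2$, so that $\E\norm{c_U}^2=W$. The arcs belonging to $x_i$ are symmetric about the line through $x_i$, and all have the same length. Hence $\E c_U=\sigma\sum_ix_i$ for a constant $\sigma>0$, and
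\begin{equation}\label{eq:regular}
 D_2(x_i;c_U)^2=1+W-2\sigma\Bigl\langle x_i,\sum_lx_l\Bigr\rangle.
\end{equation}

\emph{Equality when $k$ has an odd factor.} Write $k=rs$ with $r>1$ odd. Set $\epsilon_{as+b+1}=(-1)^a$ for $0\le a<r$ and $0\le b<s$. The number $-\zeta^s$ is an $r$th root of unity different from one, so
\[
 \sum_ix_i=\sum_{b=0}^{s-1}\zeta^b\sum_{a=0}^{r-1}(-\zeta^s)^a=0.
\]
Apply Lemma~\ref{lem:pattern} to $\sgn\chi$, and repeat each resulting vector $k-1$ times. With these outsiders and $w=1$, the corner in Lemma~\ref{lem:corner} is the point $c_U$ just defined. By~\eqref{eq:regular}, $\beta_2(2,k)^2\ge1+W$.

\emph{Strictness when $k$ is a power of two.} Suppose that equality holds. There is then a sequence of deviations in which every member gains more than a factor $\gamma_\nu>1$, with $\gamma_\nu^2\to1+W$. Coincident members cannot gain, so we may normalize each smallest enclosing ball to the unit disk. List the members' locations as $k$ points, and pass to a subsequence along which they converge to $x_1^*,\ldots,x_k^*$. The weights from Lemma~\ref{lem:ball}, together with~\eqref{eq:H} and~\eqref{eq:planar}, give
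\[
 \gamma_\nu^2\bigl(1+\E\norm{m'}^2\bigr)
 \le1+\E\norm m^2
 \le1+\E\norm{m'}^2+\E H_U^2
 \le1+\E\norm{m'}^2+W.
\]
It follows that $\E\norm{m'}^2\to0$, $\E\norm m^2\to W$, and $\E H_U^2\to W$. In particular, the limiting configuration is regular. Let $\chi$ and $c_U$ refer to it.

Write $a_j=\ip m{u_j}$ and $b_j=\ip{m'}{u_j}$. By~\eqref{eq:scalar}, the variables $b_j^2+\max_i\ip{x_i}{u_j}^2-a_j^2$ are nonnegative, and their means tend to zero. Along a further subsequence, almost surely $b_j\to0$ and $|a_j|\to|\chi(u_j)|>0$. Once $|a_j|>|b_j|$, Lemma~\ref{lem:scalar} shows that a positive $a_j$ is at most the largest member projection, and a negative $a_j$ is at least the smallest. Every limit point of $a_j$ is therefore a projection $\ip{x_i^*}{u_j}$ of largest absolute value. Thus $m\to c_U$ almost surely. Since the second moments are bounded, $\E m\to\E c_U$ as well.

Each member's squared cost after deviating tends to one, and its truthful squared cost tends to the value in~\eqref{eq:regular}. The assumed gains force $\ip{x_i^*}{\sum_lx_l^*}\le0$ for every $i$. Summing over $i$ gives $\sum_ix_i^*=0$. Hence $\zeta$ is a root of a nonzero integer polynomial of degree $k-1$. This is impossible when $k$ is a power of two, because its minimal polynomial is then $x^k+1$.
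\end{proof}

\section{Fixed Axes and the Amount of Randomness}\label{sec:frames}

We now compare URCM with the unrotated median and with lotteries over finitely many frames.

\begin{proposition}[Fixed axes]\label{prop:fixed}
For $d,k\ge2$, the supremum over $n$ of the collusion ratio of a fixed coordinate-wise median is $\sqrt{\min\{d,k\}}$.
\end{proposition}
\begin{proof}
Put $r=\min\{d,k\}$, translate so that $m=0$, and assume $y=m'\ne0$. By Lemma~\ref{lem:scalar}, each coordinate $j$ with $y_j\ne0$ can be assigned to a member $i$ with $x_{ij}y_j\le0$. At most $r$ members receive coordinates. Some member, located at $x$, therefore receives a set $J$ with $\norm{y_{J^c}}^2\le(r-1)\norm{y_J}^2$. Put $\delta=\norm{x_{J^c}-y_{J^c}}$. By Cauchy--Schwarz,
\[
 \norm x^2\le\norm{x_J}^2+\bigl(\sqrt{r-1}\norm{y_J}+\delta\bigr)^2
 \le r\bigl(\norm{x_J}^2+\norm{y_J}^2+\delta^2\bigr)
 \le r\norm{x-y}^2.
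\]
The last step uses $\ip{x_J}{y_J}\le0$.

For tightness, let $y=u_1+\cdots+u_r$. Place $r$ members at $\frac r{r-1}(y-u_i)$ and $r-1$ outsiders at the origin. The median is the origin, and it becomes $y$ if all members report $y$. Each member's squared distance falls from $r^2/(r-1)$ to $r/(r-1)$.
\end{proof}

A coalition facing $N$ possible frames can devote $k/N$ members to each. The next theorem shows that, up to constants, this and the cap bound are the only obstructions. Its upper bound uses the standard combination of a net and concentration of measure~\cite{milman}.

\begin{theorem}[Finitely many frames]\label{thm:frames}
Let $d,k\ge2$, $N\ge1$, and $1\le q\le2$, and let $n\ge2k-1$ be odd. The infimum of $\gamma_q(M;k)$ over lotteries $M$ on at most $N$ coordinate-wise medians is
\[
 \Theta\Bigl(\sqrt{\min\{d,\ k/N+\ln k\}}\Bigr),
\]
with absolute implicit constants.
\end{theorem}
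\begin{proof}
Write $\gamma=\gamma_q(M;k)\ge1$ and $B=B(d,k)$. Theorem~\ref{thm:margin} and Lemma~\ref{lem:cap}(c) give $\gamma^2=\Omega(\min\{d,\ln k\})$. Next put $r=\min\{d,\lfloor k/N\rfloor\}$. If $r\ge1$, use the standard outsiders and, for each frame in the support, place members at $s_1u_1,\ldots,s_ru_r$. In each such frame, $c_U$ has $r$ coordinates of absolute value one. Lemma~\ref{lem:corner} gives $\gamma\ge\sqrt r-1$, which also holds when $r=0$. Thus $\min\{d,k/N\}\le r+1\le5\gamma^2$, and the lower bound follows.

For the upper bound, Lemma~\ref{lem:dimension} gives $\gamma^2\le d+1$ and settles $d=2$. Let $d\ge3$, and draw independent Haar frames $U_1,\ldots,U_N\in SO(d)$. We use the following concentration inequality~\cite[Theorem~5.17]{meckes}. If $\Phi$ is $K$-Lipschitz on $SO(d)^N$ for the $\ell_2$ sum of Hilbert--Schmidt metrics, then
\[
 \Pr(\Phi\ge\E\Phi+t)\le\exp\bigl(-(d-2)t^2/(24K^2)\bigr)\qquad(t>0).
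\]
For a $k$-tuple $Z$ of vectors, define $H_U(Z)$ as in~\eqref{eq:H} and put
\[
 \Phi(Z)=\Bigl(\frac1N\sum_{l=1}^NH_{U_l}(Z)^2\Bigr)^{1/2}.
\]
Fix $Z$ with entries in the unit ball. As a function of the matrix $U$, $H_U(Z)$ is a seminorm bounded by the Hilbert--Schmidt norm. Hence $\Phi(Z)$ is $N^{-1/2}$-Lipschitz in the frames. A union bound and Lemma~\ref{lem:cap}(a) give $\E\Phi(Z)^2\le B+2$. Since $d-2\ge d/3$,
\[
 \Pr\Bigl(\Phi(Z)\ge\sqrt{B+2}+11\sqrt{k/N}\Bigr)\le e^{-121dk/72}<5^{-dk}.
\]
The unit ball has a $1/2$-net with at most $5^d$ points. We can therefore fix frames for which this event fails at all $k$-tuples of net points. The function $\Phi$ is also a seminorm in $Z$. Its supremum $\Phi^*$ over all tuples in the unit ball is thus at most its maximum on the net plus $\Phi^*/2$. Consequently,
\[
 \Phi^*\le2\sqrt{B+2}+22\sqrt{k/N}.
\]
For the uniform lottery on these frames, \eqref{eq:H} and Lemma~\ref{lem:ball} give $\gamma^2\le(\Phi^*)^2+2=O(\ln k+k/N)$.
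\end{proof}

In particular, $\lceil\log_2k\rceil$ random bits suffice to match the collusion ratio of URCM up to a constant factor, in any dimension. The proof shows that suitable frames exist; it does not construct them explicitly.

\section{Conclusion}

We have determined the collusion ratio of uniformly rotated coordinate-wise median up to an additive term that vanishes as both the dimension and the coalition size grow. The ratio is governed by the height of a pair of opposite spherical caps of total measure $1/k$. No distribution of axes improves on this leading term. Requiring a larger majority margin does improve it, because the coalition must then move many order statistics at once.

Two limitations remain. The exact values in Section~\ref{sec:exact} concern quadratic loss. For expected distance in the plane, we show only that the ratio for unrestricted coalitions lies in $(\sqrt2,\sqrt3]$, and for quadratic loss we do not evaluate the planar ratio when $k$ is a power of two. Also, the optimality theorem concerns lotteries over admissible deterministic rules. We do not know whether a majority-respecting mechanism that is strategyproof only in expectation can have a collusion ratio bounded independently of $d$ and $k$.

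\section*{Disclosure of generative AI assistance}
An AI system produced the arguments and text of this manuscript. The proofs have not been independently checked.

\end{document}
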